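# The Selection of Markov Equilibria in Analytic Dynamic Games and the Local Convergence of Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic, unconstrained dynamic games and time-inconsistent control problems with analytic data, near an equilibrium with nonsingular stage equations and a closed loop that contracts at rate $\rho<1$. Backward induction loses one derivative per stage in these problems. We prove that a uniform bound on $k>(2-\rho)/(1-\rho)$ real derivatives of the value functions nevertheless makes them analytic, with a radius independent of the horizon. Hence a stable limit of finite-horizon equilibria that obey such a bound is analytic. For generic costs, every stable analytic stationary equilibrium is nondegenerate and isolated among the analytic ones.

Near a nondegenerate equilibrium, Differential Dynamic Programming of sufficiently high order $p$ reaches an error $O(\theta^{p^2/2})$ for every $\theta\in(\rho,1)$. It converges R-quadratically if $p$ grows by the factor $\sqrt2$ per iteration. The same holds for finite horizons, with constants that depend on the horizon only through a condition number. Neither the dimension nor the strength of the conflict between decision makers is restricted.

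## Introduction

Let $M$ players share a state $x_t\in R^n$ and choose the blocks of a control $u_t=(u_t^1,\dots,u_t^M)\in R^m$. At stage $t$, player $i$ faces

$$\min_{u_t^i}\ g_t^i(x_t,u_t)+\sigma\sum_{s=t+1}^N\gamma^{s-t}g_s^i(x_s,u_s),\qquad x_{s+1}=f_s(x_s,u_s),\quad x_1\text{ given}.\tag{$P_1$}$$

The other current controls and all later feedback rules $u_s=\pi_s(x_s)$ are taken as given. Here $0<\gamma\le1$ is a discount factor and $\sigma>0$ measures present bias. The case $\sigma=1$ is the feedback Nash problem, and $M=1$, $\sigma\ne1$ is control under quasi-geometric discounting.

Put $F_t(x)=f_t(x,\pi_t(x))$. A Markov equilibrium and its value functions $V_t=(V_t^1,\dots,V_t^M)$ satisfy $V_{N+1}=0$ and

$$G_t(x,\pi_t(x))=0,\qquad G_t\doteq\big(\nabla_{u^i}[g_t^i+\sigma\gamma V_{t+1}^i\circ f_t]\big)_{i=1}^M,\tag{1}$$

$$V_t(x)=Q_t(x,\pi_t(x)),\qquad Q_t\doteq g_t+\gamma V_{t+1}\circ f_t.\tag{2}$$

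We call any solution of (1)–(2) an equilibrium, since second-order conditions will play no role. Value functions are always taken modulo constants. In the *stationary* case there is no final stage, nothing depends on $t$, and the trajectory is a steady state $x^*=F(x^*)$.

For $M=1$ and $\sigma=\gamma=1$, $(P_1)$ is the problem for which Mayne [15] devised Differential Dynamic Programming (**DDP**); see also [4]. Pantoja [17] and Murray and Yakowitz [16] obtained its quadratic rate from that of Newton's method. Liao and Shoemaker [12] argued from Bellman's principle instead. They insert the affine DDP feedback into the last stage, absorb that stage into the preceding one, and induct on $N$.

Their approach is the natural one for $(P_1)$, which has no single objective to minimize. It also exposes the obstacle. By (2),

$$DV_t=\partial_xQ_t+\partial_uQ_t\,D\pi_t .$$

In optimal control $\partial_uQ_t=0$, which is why an affine feedback suffices. In $(P_1)$ this term survives, and $D\pi_t$ contains $D^2V_{t+1}$. Each absorbed stage therefore costs a derivative. It is then unclear which equilibria survive as $N\to\infty$, and whether a method carrying finitely many derivatives can converge to them.

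This paper answers both questions near stable equilibria of analytic problems. Theorem 1 is the central estimate. Theorem 2 identifies the stable, sufficiently smooth limits of backward induction with the analytic equilibria and shows that these are generically isolated. Theorem 3 proves local convergence of DDP to the nondegenerate ones. All results are local, and we do not assert that finite-horizon equilibria always converge.

## Analyticity Proof for the Value Functions

Second-order methods for games were developed by Di and Lamperski [2] and Fridovich-Keil et al. [3]. Laine et al. [10] observed that the exact feedback conditions involve derivatives of order $N$, and replaced them by "quasi-Nash" conditions. Li et al. [11] make a similar approximation and regard the exact derivatives as intractable for long horizons. We know of no earlier horizon-independent bound on these derivatives for general coupling.

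Below, $|\cdot|$ is the Euclidean norm on real or complex vectors, $z_t^*=(x_t^*,u_t^*)$ is the equilibrium trajectory, and

$$J_t(x)\doteq\partial_uG_t(x,\pi_t(x)).$$

All constants may depend on $n,m,M,\sigma,\gamma$. The value of $C$ may change from line to line.

**Theorem 1:** Assumptions: The problem has a finite horizon or is stationary. There are $a,K>0$, $\rho\in(0,1)$ and an integer $k>(2-\rho)/(1-\rho)$ such that the following hold on every real ball $B_t=\{|x-x_t^*|<a\}$.

1) $f_t$ and $g_t$ extend holomorphically to the complex $a$-neighborhood of the graph of $\pi_t$ over $B_t$, with first derivatives bounded by $K$.

2) $\pi_t$ is continuous, (1)–(2) hold, and $\|J_t^{-1}\|\le K$.

3) $\|DF_t\|\le\rho$.

4) The derivatives of $V_t$ of orders $1,\dots,k$ are bounded by $K$. In the stationary case, $V$ is also real-analytic on its ball.

Conclusion: There are $r_0,C>0$, depending only on $a,K,\rho,k$, such that every $\pi_t$ and $V_t$ extends holomorphically to $|x-x_t^*|<r_0$, where

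$$|\pi_t(x)-u_t^*|+|V_t(x)-V_t(x_t^*)|\le C.$$

For example, three derivatives suffice when $\rho<1/2$. The open-loop dynamics may be unstable, and $\partial_uQ_t$ need not be small. Passing from real to complex bounds is a familiar theme in renormalization theory [20]. Here it is done by Hadamard's three-circles theorem.

**Proof:** Let $B_t'$ be the closed real ball of radius $\rho a$ about $x_t^*$, so that $F_t(B_t)\subset B_{t+1}'$. Our induction hypothesis, with a constant $\eta\in(0,1]$ to be chosen, is:

$H_t(r)$: for each $\xi\in B_t'$, $V_t$ extends holomorphically to $|z-\xi|<r$, and $\|D^2V_t(z)-D^2V_t(\xi)\|\le\eta$ there.

We will find $\eta$, $r_0\le1$ and $\lambda>1$ such that

$$H_{t+1}(r)\ \text{ implies }\ H_t(\lambda r)\qquad\text{for all }0<r\le r_0.\tag{3}$$

The condition on $k$ says that $\rho<(k-2)/(k-1)$. Choose numbers with

$$\rho<\theta_1<\theta_2<\lambda\theta_2<\theta_3<\frac{k-2}{k-1}.$$

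In parts a) and b), $C$ is independent of $r$ and $\eta$.

a) *Extension to a wider domain.* Assume $H_{t+1}(r)$. By the implicit function theorem, $\pi_t$ and $V_t$ are real-analytic on $B_t$. Also $D\pi_t=-J_t^{-1}\partial_xG_t$ is bounded by $C$.

Fix $x_0\in B_t$ and consider the complex points

$$x=x_0+w,\qquad u=\pi_t(x_0)+D\pi_t(x_0)w+v,\qquad |w|<r/\theta_1,\quad|v|\le\kappa r.$$

If $\kappa$ and $r_0$ are small, then

$$|f_t(x,u)-F_t(x_0)|\le\rho r/\theta_1+C\kappa r+Cr^2<r.$$

Thus $G_t$ is holomorphic at these points. By $H_{t+1}(r)$, its Jacobian differs by at most $C(\eta+r)$ from its value at $w=0$, $v=0$. Consequently

$$|G_t(x,u)-J_t(x_0)v|\le C(\eta+r)r.$$

Fix $\eta$ small relative to $\kappa$, and take $r_0\le\eta$. Then $v\mapsto v-J_t(x_0)^{-1}G_t(x,u)$ is a contraction of the ball $|v|\le\kappa r$. Its fixed point is holomorphic in $w$ and, by uniqueness, extends $\pi_t$.

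Equation (2) now extends $V_t$ to $|w|<r/\theta_1$, where

$$|\pi_t(x)-\pi_t(x_0)|+|V_t(x)-V_t(x_0)|\le Cr.\tag{4}$$

The extensions from different $x_0$ agree. Indeed, two overlapping balls meet in a convex set containing the midpoint of their centers, and both extensions equal $V_t$ at real points near that midpoint. Cauchy's inequalities give

$$\|D^kV_t(x+iy)\|\le Cr^{1-k}\qquad\text{for }x\in B_t,\ y\in R^n,\ |y|\le r/\theta_2.\tag{5}$$

b) *Recovery of the lost derivative.* Put $\ell=(1-\rho)a/4$. Let $\xi\in B_t'$, and let $z=x+iy$ satisfy $|z-\xi|<\lambda r$. Write $y=|y|\omega$ with a real unit vector $\omega$. Define $S$ and $S'$ by

$$\ell\sinh S=r/\theta_2,\qquad \ell\sinh S'=|y|,$$

and set

$$\psi(\zeta)=D^kV_t\big(x+\tfrac{\ell}{2}(\zeta+\zeta^{-1})\omega\big),\qquad1\le|\zeta|\le e^S.$$

For small $r_0$ we have $\lambda r\le\ell$ and $\cosh S\le2$, so the argument of $D^kV_t$ stays in the domain of (5). On $|\zeta|=1$ this argument is real, and assumption 4) gives $\|\psi\|\le C$. On $|\zeta|=e^S$ we use (5).

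The point $z$ corresponds to $\zeta=ie^{S'}$. Since $\lambda\theta_2<\theta_3$, we have $S'/S\le\theta_3$ when $r_0$ is small. The three-circles theorem, applied to each entry of $\psi$, yields

$$\|D^kV_t(z)\|\le Cr^{-(k-1)\theta_3}.$$

This holds throughout $|z-\xi|<\lambda r$. Expand $D^2V_t$ about $\xi$, using assumption 4) for the coefficients and the last bound for the remainder:

$$\|D^2V_t(z)-D^2V_t(\xi)\|\le Cr+Cr^{\,k-2-(k-1)\theta_3}.$$

The last exponent is positive, so the right side is at most $\eta$ when $r_0$ is small. This proves (3).

c) *Induction.* For a finite horizon, $V_{N+1}=0$ satisfies $H_{N+1}(r_0)$, and (3) gives $H_t(r_0)$ for all $t$. In the stationary case, analyticity and compactness give $H(r)$ for some $r>0$. Repeated use of (3) raises $r$ to $r_0$. In both cases the conclusion follows from (4). ∎

The proof of (3) used the inclusion $F_t(B_t)\subset B_{t+1}'$, but not the equality $F_t(x_t^*)=x_{t+1}^*$. We need this in the next section.

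## Selection Proof for Stationary Equilibria

Stationary equilibria are far from unique. Krusell and Smith [9] constructed a continuum of them, with discontinuous policies, under quasi-geometric discounting. The usual response is to compute a differentiable equilibrium, with the limit of finite-horizon equilibria as motivation [7], [8]. Judd [5] studied existence and uniqueness of smooth solutions for $\sigma$ near 1. Maliar and Maliar [13], however, argue that even the smooth solutions form a continuum. Theorem 2 shows that the property selected by backward induction is analyticity.

A stationary equilibrium $(x^*,\pi,V)$, defined near $x^*$, will be called *stable* if $V$ is $C^2$, $\pi$ is continuous, $J(x^*)$ is invertible, and the spectral radius $\rho_*$ of $DF(x^*)$ is less than 1.

Linearizing (1)–(2) shows that a change $h$ in $V_{t+1}$ changes $V_t$ by

$$L_th=\gamma\,h\circ F_t-\sigma\gamma\,\partial_uQ_t\,J_t^{-1}\big((\partial_{u^i}f_t)^T\,\nabla h^i\circ F_t\big)_{i=1}^M,\tag{6}$$

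with coefficients evaluated at $(x,\pi_t(x))$. A stable analytic equilibrium is *nondegenerate* if every holomorphic germ $h$ at $x^*$ with $h=Lh+\text{const}$ is constant.

**Theorem 2:** Assumptions:

1) $f$ and $g$ are independent of $t$ and real-analytic on an open set.

2) In i)–iii), $(x^*,\pi,V)$ is a stable stationary equilibrium, and $k>(2-\rho_*)/(1-\rho_*)$ is an integer.

3) In i)–ii), $(\pi^{(s)},V^{(s)})$ is obtained from $V^{(s-1)}$ by (1)–(2). For all large $s$, $\pi^{(s)}$ is continuous and $V^{(s)}$ is real-analytic on a fixed real neighborhood of $x^*$.

Conclusion:

i) Suppose that, near $x^*$, $\pi^{(s)}\to\pi$ and $DV^{(s)}\to DV$ uniformly, and the derivatives of $V^{(s)}$ of orders $1,\dots,k$ remain bounded. Then $\pi$ and $V$ are analytic near $x^*$.

ii) Suppose that $n=m=M=1$, $\sigma\ne1$, and $g_u\ne0$, $F'\ne0$ at the steady state. Then convergence $\pi^{(s)}\to\pi$ in $C^1$ near $x^*$ is enough for the same conclusion.

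iii) Suppose that $(\pi,V)$ is analytic and nondegenerate. Any sequence of analytic stationary equilibria converging to it in $C^0\times C^k$ on a fixed neighborhood of $x^*$ eventually coincides with it near $x^*$.

iv) Let $\mathcal H$ be the Banach space of maps $\varphi(x)=\sum_\nu c_\nu x^\nu$ with $c_\nu\in R^M$ and $\sum_\nu|\nu|!\,|c_\nu|<\infty$. For a residual set of $\varphi\in\mathcal H$, all stable analytic stationary equilibria for the costs $g(x,u)+\varphi(x)$ are nondegenerate, and there are at most countably many.

The analyticity in assumption 3) follows from the implicit function theorem when the terminal cost is analytic, the policies are continuous, and the stage Jacobians are nonsingular along the finite-horizon paths. No uniform radius is assumed. The converse of i) is immediate: an analytic equilibrium is the limit obtained with its own $V$ as terminal cost.

**Proof:** a) *Proof of i).* Choose $\rho\in(\rho_*,1)$ with $k>(2-\rho)/(1-\rho)$, and linear coordinates in which $\|DF(x^*)\|<\rho$. Take a small closed ball of radius $a$ about $x^*$ on which $J$ is invertible and $\|DF\|<\rho$.

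Since $k\ge3$, the Arzelà–Ascoli theorem gives $D^2V^{(s)}\to D^2V$ uniformly on this ball. Hence $J^{(s)}$, $F^{(s)}$ and $DF^{(s)}$ converge uniformly. For large $s$, the bounds in assumptions 1)–4) of Theorem 1 hold with fixed constants, and $F^{(s)}$ maps the ball into the concentric ball of radius $\rho a$.

Thus (3) applies from some index $s_0$ on. The function $V^{(s_0)}$ satisfies $H(r)$ for some $r>0$, so $V^{(s)}$ satisfies $H(r_0)$ for all large $s$. By (4) and Montel's theorem, the limit is analytic.

b) *Proof of ii).* Evaluate the data at $(x,\pi^{(s)}(x))$. Equation (1) and the derivative of (2) give

$$(V^{(s-1)})'\circ F^{(s)}=-\frac{g_u}{\sigma\gamma f_u},\qquad
\Big(1-\frac1\sigma\Big)g_u\,(\pi^{(s)})'=(V^{(s)})'-g_x+\frac{g_uf_x}{\sigma f_u}.\tag{7}$$

Here $f_u\neq0$ near the steady state, by (1) and $g_u\ne0$. For large $s$, $F^{(s)}$ has an inverse on a fixed interval about $x^*$, and these inverses converge in $C^1$. The first identity therefore gives $(V^{(s)})'\to V'$ in $C^1$.

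Suppose the functions $(V^{(s)})'$ are bounded in $C^j$ near $x^*$ for large $s$. Differentiating the second identity bounds $\pi^{(s)}$ in $C^{j+1}$. The first identity then bounds $(V^{(s-1)})'$ in $C^{j+1}$ on a smaller interval. After finitely many repetitions, i) applies.

c) *A Fredholm equation.* Let $E=\{z\in\mathbb C^n:|A(z-c)|<1\}$, where $A$ and $c$ have real rational entries and $A$ is invertible. Let $\mathcal A$ be the space of functions continuous on $\bar E$, holomorphic in $E$ and real at real points, with the supremum norm. Polynomials are dense in $\mathcal A$, so it is separable.

In $\mathcal X=\mathcal A^m\times(\mathcal A/R)^M$, consider the open set of pairs $(\pi,V)$ such that:

- the graph of $\pi$ over $\bar E$ lies in a fixed complex domain of $f$ and $g$;
- $F(\bar E)\subset E$;
- $J$ is invertible on $\bar E$.

On this set define

$$\Psi(\pi,V,\varphi)=\big(G(\cdot,\pi),\ V-g(\cdot,\pi)-\varphi-\gamma V\circ F\big)\in\mathcal X.$$

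This map is smooth, because $V$ is composed and differentiated only on compact subsets of $E$. Its derivative in $(\pi,V)$ is the invertible operator

$$(v,h)\mapsto(Jv,\ h-\partial_uQ\,v)$$

plus terms containing $h\circ F$ and $Dh\circ F$. These terms are compact by Montel's theorem, as for the transfer operators of Ruelle [18]. So $\partial_{(\pi,V)}\Psi$ is Fredholm of index zero. Eliminating $v$ identifies its kernel with the solutions of $h=Lh$ modulo constants.

Near a stable analytic equilibrium, $F$ contracts a complex ball about $x^*$ in suitable linear coordinates. The equilibrium is therefore a zero of $\Psi$ for arbitrarily small $E$ containing $x^*$, with $\bar E$ inside that ball. Any germ satisfying $h=Lh+\text{const}$ extends to the whole ball by iteration of this equation. Thus nondegeneracy is equivalent to invertibility of $\partial_{(\pi,V)}\Psi$.

d) *Proof of iii).* As in a), implication (3) applies with fixed constants to all late members of the sequence. Each of them therefore satisfies $H(r_0)$ and (4). By Montel's theorem and the identity theorem, the sequence converges in $\mathcal X$ for small $E$. By c) and the inverse function theorem, its limit is an isolated zero of $\Psi(\cdot,\cdot,0)$.

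e) *Proof of iv).* The range of the full derivative of $\Psi$ contains a closed subspace of finite codimension, so it is closed. A functional annihilating this range has zero second component, because $\mathcal H$ contains the polynomials. Its first component then vanishes because $J$ is invertible. Hence $\Psi$ is a submersion.

It follows that $\Psi^{-1}(0)$ is a second countable Banach manifold. Its projection to $\mathcal H$ is Fredholm of index zero, and is regular exactly where $\partial_{(\pi,V)}\Psi$ is invertible. Smale's theorem [19] states that a smooth Fredholm map between second countable Banach manifolds has a residual set of regular values.

Intersect these residual sets over the countably many $E$. For $\varphi$ in the intersection, c) gives nondegeneracy. For each $E$ the zeros are isolated points in a separable space, so they are countable. ∎

## Convergence Proof of the Order-$p$ DDP Algorithm

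The algorithm in the Appendix carries value functions of degree $p$ and feedback rules of degree $p-1$. Power series of this kind go back to Al'brekht [1] in optimal control. For $p=2$, $M=1$ and $\sigma=\gamma=1$, it is the algorithm of [12] with unit step. For a nominal trajectory $\bar Z=(\bar z_t)$, with $\bar z_t=(\bar x_t,\bar u_t)$, define

$$e(\bar Z)\doteq\max_t|\bar z_t-z_t^*|.$$

Let $X_r$ consist of the families $h=(h_t)$ of bounded holomorphic maps from $|x-x_t^*|<r$ to $\mathbb C^M$, normalized by $h_t(x_t^*)=0$. Give it the supremum norm $\|\cdot\|_r$. Define $(Lh)_t=L_th_{t+1}$, normalized in the same way. For a finite horizon $h_{N+1}=0$. In the stationary case the family has one member. The norm of $(I-L)^{-1}$ measures the sensitivity of the value functions to the stage costs.

**Theorem 3:** Assumptions: 1)–4) of Theorem 1 hold, and

5) $\|(I-L)^{-1}\|\le\Lambda$ on $X_r$ for some $0<r\le r_1$. Here $r_1$, fixed in the proof, depends only on $a,K,\rho,k$.

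Conclusion: For each $\theta\in(\rho,1)$ there are $c\ge1$, $\varepsilon_0>0$ and $p_0$, depending only on $\theta,a,K,\rho,k,r,\Lambda$, such that the following hold.

i) If $p\ge p_0$ and $e(\bar Z)\le\varepsilon_0$, the equations of one iteration have unique solutions near the equilibrium. The resulting trajectory $Z^+$ satisfies

$$e(Z^+)\le c\,e(\bar Z)^2+c\,\theta^{p^2/2}.\tag{8}$$

ii) For fixed $p\ge p_0$, the iteration has exactly one fixed point $Z_p$ in the region $e\le\varepsilon_0$, and converges to it from every point of that region. Moreover $e(Z_p)\le2c\,\theta^{p^2/2}$. The polynomial feedback rules at $Z_p$ converge uniformly to $\pi_t$ on $|x-x_t^*|<r$ as $p\to\infty$.

iii) If $e(Z^{(0)})\le\varepsilon_0$ and $Z^{(l+1)}$ is computed from $Z^{(l)}$ with order $\lceil2^{l/2}p_0\rceil$, then $e(Z^{(l)})\le2^{-2^l}$.

Hence accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ iterations and derivatives of order $O(\sqrt{\log(1/\varepsilon)})$. The finite-dimensional equations within each iteration are assumed to be solved exactly. For a finite horizon $L$ is nilpotent, so 5) always holds with some $\Lambda$, and $N$ enters only through $\Lambda$.

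**Proof:** Translate so that $z_t^*=0$, $g_t(0)=0$ and $V_t(0)=0$. Replace $u$ by $u-D\pi_t(0)x$. The algorithm commutes with these changes, and $e$ changes by a bounded factor. We now have $\|\partial_xf_t(0)\|\le\rho$. By Theorem 1, $|\pi_t(x)|\le C|x|^2$ on a fixed complex ball.

Fix $\mu>1$ with $\mu^4\rho<1$, and put

$$\Omega_j=\{(x,u):|x|<\mu^jr,\ |u|<\mu^j\kappa r\}.$$

For small $\kappa$ and $r_1$, $f_t$ maps $\Omega_4$ into the ball of radius $r$.

Let $T_j^y$ denote the Taylor polynomial of degree $j$ at $y$, and write $T_j=T_j^0$. Let $U$ be a ball about $0$ in any norm, and let $y\in\frac{\mu-1}{4}U$. Cauchy's inequalities on complex lines through $y$ give a constant $\tau=\tau(\mu)<1$ with

$$\sup_U|h-T_j^yh|\le C\tau^j\sup_{\mu U}|h|.\tag{9}$$

a) *One stage.* Let $\Phi=(g,Y)$ be holomorphic on $\Omega_3$ and uniformly close to $\Phi_t^*=(g_t,V_{t+1}\circ f_t)$. Write

$$G_\Phi=\big(\nabla_{u^i}[g^i+\sigma\gamma Y^i]\big)_{i=1}^M.$$

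For $\Phi=\Phi_t^*$ we have $|G_\Phi(x,0)|\le Cr^2$ and $\|\partial_uG_\Phi-J_t(0)\|\le Cr$. Choose $r_1$ small enough. Then, for $|x|<\mu^3r$ and $\Phi$ sufficiently close to $\Phi_t^*$, the map $u\mapsto u-J_t(0)^{-1}G_\Phi(x,u)$ is a contraction of $|u|\le\kappa r/2$ with factor $1/2$. Its fixed point $\pi_\Phi(x)$ is holomorphic in $(x,\Phi)$, and

$$|\pi_\Phi(x)-u|\le2K|G_\Phi(x,u)|\qquad\text{for }|u|\le\kappa r/2.\tag{10}$$

From here on, constants may depend on $r$, $\Lambda$ and $\theta$.

For $W$ near $V_{t+1}$ in $\|\cdot\|_r$, take $\Phi=(g_t,W\circ f_t)$. The exact stage map is

$$S_t(W)(x)=(g_t+\gamma W\circ f_t)(x,\pi_\Phi(x)).$$

The algorithm instead forms

$$\hat\Phi=(\hat g,\hat Y)=T_p^{\bar z_t}\Phi,\qquad\hat\pi=\pi_{\hat\Phi},\qquad\tilde\pi=T_{p-1}^{\bar x_t}\hat\pi,$$

$$\tilde S_t(W,\bar z_t)=T_p^{\bar x_t}\big[(\hat g+\gamma\hat Y)(\cdot,\tilde\pi)\big].$$

Both outputs are normalized to vanish at $0$.

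Apply (9) to the three truncations in turn. The first passes from $\Omega_4$ to $\Omega_3$, the second from radius $\mu^3r$ to $\mu^2r$, and the third from $\mu^2r$ to $\mu r$. Together with (10), this gives, for large $p$,

$$\|\tilde S_t(W,\bar z_t)-S_t(W)\|_{\mu r}\le C\tau^p.\tag{11}$$

Both maps are bounded and holomorphic on a complex neighborhood of $(W,\bar z_t)=(V_{t+1},0)$ whose size is independent of $t$ and $p$. Also $S_t(V_{t+1})=V_t$ and $DS_t(V_{t+1})=L_t$. We allow complex $\bar Z$ below.

b) *A first bound for the backward sweep.* Let $W_t$ be the computed value functions, and put $d_t=W_t-V_t$. The equations $W_t=\tilde S_t(W_{t+1},\bar z_t)$ take the form

$$d=Ld+R(d,\bar Z).$$

By (11) and Cauchy's inequalities, for small $d$ and $\bar Z$,

$$\|R(0,\bar Z)\|_{\mu r}\le C\tau^p,\qquad
\|\partial_dR(d,\bar Z)h\|_{\mu r}\le C(\tau^p+\|d\|_r)\|h\|_r.\tag{12}$$

Hence, for large $p$, $d\mapsto(I-L)^{-1}R(d,\bar Z)$ is a contraction of a fixed small ball in $X_r$. Its fixed point is holomorphic in $\bar Z$ and has $\|d\|_r\le C\tau^p$. Substituting it into the equation gives

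$$\|d\|_{\mu r}\le C\tau^p.\tag{13}$$

For a finite horizon the equations are triangular, so this is the solution produced by the sweep. By (9), (10) and (13), both $\hat\pi$ and $\tilde\pi$ are within $C\tau^p$ of $\pi_t$ on $|x|<r$.

c) *A sharper bound for the low-order coefficients.* Put $e=e(\bar Z)$ and $\Delta_j=\|T_jd\|_r$. We claim that there is a fixed $j_0\ge2$ such that

$$\Delta_j\le C(j+1)\rho^j\Delta_{j+1}+Ce^2\qquad\text{for }j_0\le j\le p-2.\tag{14}$$

Let $h=d_{t+1}-T_jd_{t+1}$ and $W=V_{t+1}+h$. By (9) and (13), both $h$ and $T_jd_{t+1}$ have norm $O(\tau^p)$ at radius $r$, uniformly in $j$. Split $d_t=A_1+A_2+A_3$, where

$$A_1=\tilde S_t(W_{t+1},\bar z_t)-\tilde S_t(W,\bar z_t),$$

$$A_2=\tilde S_t(W,\bar z_t)-S_t(W),\qquad A_3=S_t(W)-V_t.$$

The operator $L_t$ is bounded from radius $r$ to radius $\mu r$. So (9) and (12) give

$$\|T_jA_1-L_tT_jd_{t+1}\|_r\le C\tau^j\Delta_j.\tag{15}$$

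For $A_2$, freeze $W$ and vary $(x,\bar z_t)$. Since $Dh(0)=0$, we have $\pi_\Phi(0)=0$. At $z=(x,u)$, the difference $G_{\hat\Phi}-G_\Phi$ is $O(|z-\bar z_t|^p)$. Therefore (10) gives

$$\hat\pi(x)-\pi_\Phi(x)=O\big((|x|+|\bar z_t|)^p\big).$$

All the other truncation errors vanish to at least this order, and hence so does $A_2$. Since $j\le p-2$, $T_jA_2$ vanishes to second order at $\bar z_t=0$. It is holomorphic in $\bar z_t$ on a fixed ball, and uniformly bounded there by (9) and (11). The Schwarz lemma gives

$$\|T_jA_2\|_r\le Ce^2,\tag{16}$$

with $C$ independent of $j$ and $p$.

For $A_3$, apply (10) with $u=\pi_t(x)$. For small $x$ this gives

$$|A_3(x)|\le C\|Dh(F_t(x))\|+|h(F_t(x))|.$$

The series of $h$ begins with a homogeneous polynomial of degree $j+1$, bounded by $\Delta_{j+1}$ on the ball of radius $r$. By Cauchy's inequality, the derivative of this polynomial at $y$ is at most $C(j+1)\Delta_{j+1}(|y|/r)^j$. Since $|F_t(x)|\le(\rho+o(1))|x|$, we obtain

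$$|A_3(x)|\le\big(C(j+1)\rho^j\Delta_{j+1}+o(1)\big)(|x|/r)^j\qquad\text{as }x\to0.$$

Thus $T_jA_3$ is homogeneous of degree $j$, and

$$\|T_jA_3\|_r\le C(j+1)\rho^j\Delta_{j+1}.\tag{17}$$

Equations (15)–(17) bound $(I-L)T_jd$. Apply assumption 5), and choose $j_0$ so that $C\Lambda\tau^{j_0}\le1/2$. The term from (15) can then be absorbed, which proves (14).

Now iterate (14), starting from $\Delta_{p-1}\le C$. The products $\prod_{i=j_0}^{j}C(i+1)\rho^i$ have a finite sum over $j$. The product with $j=p-2$ is at most $C^pp!\,\rho^{p^2/2}$, which is $O(\theta^{p^2/2})$. Therefore

$$\max_t\|Dd_t(0)\|\le C\Delta_{j_0}\le C\delta,\qquad\delta\doteq e^2+\theta^{p^2/2}.\tag{18}$$

d) *The forward sweep.* Take $\Phi=(g_t,W_{t+1}\circ f_t)$. By (18), $|G_\Phi(0,0)|\le C\delta$. Freezing $\Phi$ and using the Schwarz lemma again gives $|(G_{\hat\Phi}-G_\Phi)(0,0)|\le Ce^2$. Hence $|\hat\pi(0)|\le C\delta$ by (10).

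The forward sweep uses the affine rule

$$\ell_t(x)=\hat\pi(\bar x_t)+D\hat\pi(\bar x_t)(x-\bar x_t).$$

Taylor's formula and part b) give

$$|\ell_t(0)|\le C\delta,\qquad\|D\ell_t\|\le C(e+\tau^p).$$

For small $e$ and large $p$, the map $x\mapsto f_t(x,\ell_t(x))$ therefore has Lipschitz constant $(1+\rho)/2$ on a fixed small ball. It moves $0$ by at most $C\delta$. So the trajectory from $x_1=0$, or the unique nearby steady state, satisfies $|x_t|+|u_t|\le C\delta$. Returning to the original coordinates proves (8).

e) *Convergence.* The map $\bar Z\mapsto Z^+$ is holomorphic, and (8) holds on the complex ball $e<2\varepsilon_0$ when $\varepsilon_0$ is small. On $e\le\varepsilon_0$, Cauchy's inequality bounds its derivative by

$$c\,(4\varepsilon_0^2+\theta^{p^2/2})/\varepsilon_0.$$

Choose $\varepsilon_0$, and then $p_0$, to make this at most $1/2$. The map is then a contraction of $e\le\varepsilon_0$ that preserves real points. Inequality (8) at its fixed point, together with part b), gives ii).

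Finally, increase $p_0$ so that $\theta^{p_0^2/2}\le1/(16c^2)$. We have $2c\varepsilon_0\le1/2$. If $2c\,e(Z^{(l)})\le2^{-2^l}$, then (8) gives

$$2c\,e(Z^{(l+1)})\le\tfrac12\,2^{-2^{l+1}}+2c^2(16c^2)^{-2^l}\le2^{-2^{l+1}}.$$

Induction proves iii). ∎

## Consequences and Sharpness

**Corollary:** At a stable, analytic, nondegenerate stationary equilibrium, the conclusions of Theorem 3 hold for every $\theta\in(\rho_*,1)$. For the generic costs of Theorem 2 iv), this includes every limit covered by Theorem 2 i) or ii).

**Proof:** Choose $\rho\in(\rho_*,\theta)$. Assumptions 1)–4) hold on a small ball in suitable linear coordinates. The operator $L$ is compact on $X_r$, since it enlarges the domain of holomorphy. Nondegeneracy and the Fredholm alternative give 5). ∎

The Corollary justifies the perturbation method of Krusell, Kuruşçu and Smith [8] at such equilibria. We know of no earlier convergence proof for that method. Take $n=m=M=1$ and $f(x,u)=u$. At a stationary fixed point of order $p$, we have $\tilde\pi(\bar x)=\bar x$. Equation (1) and the derivative of (2) hold there up to $O(|x-\bar x|^p)$. Eliminating the value function gives, with $y=\tilde\pi(x)$,

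$$g_u(x,y)+\gamma\big[\sigma g_x(y,\tilde\pi(y))+(\sigma-1)g_u(y,\tilde\pi(y))\tilde\pi'(y)\big]=O(|x-\bar x|^p).$$

This is their system: the generalized Euler equation and its first $p-1$ derivatives hold at the steady state, with the $p$th derivative of the policy set to zero. For large $p$ it thus has solutions converging to the equilibrium, with steady-state error $O(\theta^{p^2/2})$. Other roots of the system are not excluded.

**Example:** The hypotheses can hold at every degree of present bias. Consider logarithmic utility, full depreciation and Cobb–Douglas production with exponent $\omega\in(0,1)$. Let $x$ be log capital and $u<0$ the log saving rate. Then

$$f=\omega x+u,\qquad g=-\omega x-\log(1-e^u).$$

The well-known explicit equilibrium has $V=-vx$, where $v=\omega/(1-\gamma\omega)$. Its control is the constant given by $e^u/(1-e^u)=\sigma\gamma v$. Measuring $x$ from the steady state, (6) becomes

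$$Lh(x)=\gamma h(\omega x)+b\,h'(\omega x),\qquad b=\frac{(1-\sigma)\gamma}{1+\sigma\gamma v}.$$

The Taylor coefficients of a solution of $h=Lh+\text{const}$ satisfy

$$(1-\gamma\omega^j)h_j=b(j+1)\omega^jh_{j+1}\qquad\text{for }j\ge1.$$

If one of these coefficients is nonzero, then $b\ne0$ and $|h_{j+1}/h_j|\to\infty$, so the series diverges. Such divergence is classical for differential equations with a rescaled argument [6], [14].

The equilibrium is therefore nondegenerate for every $\sigma>0$. By the implicit function theorem applied to $\Psi$, the Corollary also applies to every model whose data are sufficiently close to these on a fixed complex neighborhood of the steady state.

We finish by showing that the exponent in (8) is optimal for finite horizons.

**Proposition:** Let $0<\vartheta<\rho<1$. For every $p\ge2$ there are two scalar finite-horizon problems satisfying assumptions 1)–5), with constants independent of $p$, such that:

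- their data agree to order $p$ along the equilibrium trajectory of the first;
- their equilibrium controls $u_1^*$ differ by at least $c'\vartheta^{p^2/2}$, with $c'>0$ independent of $p$.

**Proof:** Fix $\omega\in(\vartheta,\rho)$ and a small $b>0$. Take $\gamma=1$, $\sigma=1/2$, $N=p+2$, $x_1=0$, $f_t=\omega x+u$, and

$$g_t=\tfrac12u^2-bu+2b(1-\omega)x\quad(t<N),\qquad g_N=\tfrac12u^2+2bx+\varphi(x).$$

The first problem has $\varphi=0$, and its trajectory is zero. The second has $\varphi=bx^{p+1}/(p+1)$. Write $V_t=2bx+h_t$ for $t\le N$. Then $h_N=\varphi$, and for $t<N$,

$$\pi_t=-\tfrac12h_{t+1}'(\omega x+\pi_t),\qquad h_t=b\pi_t+\tfrac12\pi_t^2+h_{t+1}(\omega x+\pi_t).\tag{19}$$

Suppose $|h_{t+1}'|\le b$ on the complex unit disc. The contraction principle and Cauchy's inequality give $|\pi_t|+|\pi_t'|\le Cb$ on that disc. Hence $|h_t'|\le\omega b+Cb^2\le b$. By induction, assumptions 1)–4) hold with $a=1/4$ and constants independent of $p$ and of small $b$.

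Moreover $\partial_uQ_t=O(b)$. So (6) and the Schwarz lemma give $\|L\|\le\rho+Cb/r_1$ on $X_{r_1}$. Fixing $b$ small enough gives assumption 5).

Suppose $h_{t+1}$ begins with $a_jx^j$, where $j\ge2$. By (19), $h_t$ begins with

$$-\tfrac12bj\,\omega^{j-1}a_jx^{j-1},$$

with an extra factor $(1+a_2)^{-1}=1+O(b)$ when $j=2$. After $p$ stages,

$$|h_2'(0)|\ge(b/2)^{p+1}p!\,\omega^{p(p+1)/2}.$$

Finally, $u_1^*=-h_2'(u_1^*)/2$ and $h_2''=O(b)$ on $|x|\le1/2$. Therefore $|u_1^*|\ge|h_2'(0)|/3\ge c'\vartheta^{p^2/2}$. ∎

## Appendix: The Order-$p$ Differential Dynamic Programming Algorithm

Here $p\ge2$, and $T_j^y$ is the Taylor polynomial of degree $j$ at $y$.

**Algorithm**

**Step 1:** (Initialize) Take a nominal trajectory $\bar z_t=(\bar x_t,\bar u_t)$ and set $W_{N+1}=0$.

**Step 2:** (Backward sweep, for $t=N,\dots,1$)

i) Form

$$\hat g=T_p^{\bar z_t}g_t,\qquad\hat Y=T_p^{\bar z_t}(W_{t+1}\circ f_t).\tag{A.1}$$

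ii) At $x=\bar x_t$, find the root $u=\bar u_t+\alpha_t$ near $\bar u_t$ of

$$\nabla_{u^i}[\hat g^i+\sigma\gamma\hat Y^i](x,u)=0,\qquad i=1,\dots,M.\tag{A.2}$$

iii) By implicit differentiation of (A.2), compute the Taylor polynomial $\tilde\pi_t$ of degree $p-1$ at $\bar x_t$ of this root as a function of $x$. Set $\beta_t=D\tilde\pi_t(\bar x_t)$.

iv) Set

$$W_t=T_p^{\bar x_t}\big[(\hat g+\gamma\hat Y)(\cdot,\tilde\pi_t)\big].\tag{A.3}$$

**Step 3:** (Forward sweep) Starting from the given $x_1$, compute

$$u_t=\bar u_t+\alpha_t+\beta_t(x_t-\bar x_t),\qquad x_{t+1}=f_t(x_t,u_t).\tag{A.4}$$

Take the result as the new nominal trajectory, raise $p$ if desired, and return to Step 1.

In the stationary case, Step 2 is solved with $W_t=W_{t+1}$ modulo constants. This is a finite system generalizing the algebraic Riccati equation. Step 3 is solved with $x_{t+1}=x_t$. In each case the solution meant is the locally unique one of Theorem 3.
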